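\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{fact}{Fact}

\newcommand{\uvec}{\mathbf{u}}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Gini}{\mathit{Gini}}
\newcommand{\Exc}{\mathit{Excess}}

\title{Hardness of Gini minimization via connections\\ with the clique partition problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision tree learners often score a split by its weighted Gini impurity.
Laber and Murtinho deduced from the hardness of $k$-means that finding the best
split into $k$ groups is NP-complete, and that minimizing the impurity added by
the grouping is APX-hard. This note gives a short direct proof of both statements.
When the input vectors are the rows of the incidence matrix of a regular graph,
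the impurity equals a fixed amount plus a penalty for each vertex, proportional to
the fraction of its group that consists of non-neighbors. If the degree is bounded,
every nonzero penalty is at least a constant, so a cheap partition is nearly a
partition into cliques. The only result that the proof imports is the hardness of
approximating vertex cover in graphs of bounded degree.
\end{abstract}

\section{Introduction}

A decision tree classifies an example by testing its attributes one at a time.
To branch on a nominal attribute, the learner has to gather the values of the
attribute into a few groups, preferably so that one class dominates in each group.
A common way to score a group, adopted in CART \cite{cart}, is the \emph{Gini impurity}
$$
i_{\Gini}(\uvec)=1-\sum_{i=1}^d\left(\frac{u_i}{\|\uvec\|_1}\right)^2,
$$
where $u_i$ is the number of examples of class $i$ in the group. The score of a
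split is the sum of the impurities of its groups, each multiplied by the number of
examples that it holds.

Laber and Murtinho \cite{LM} proved that optimizing this score is hard, by
transferring an inapproximability theorem for $k$-means. Here we prove their
theorem through a different problem, that of partitioning a graph into cliques.
No result about clustering is needed.

\section{Connections between Gini minimization and clique partition}

The weighted Gini impurity of a nonzero vector $\uvec$ with non-negative entries is
$$
\Gini(\uvec)=\|\uvec\|_1\cdot i_{\Gini}(\uvec)
=\|\uvec\|_1-\frac{\|\uvec\|_2^2}{\|\uvec\|_1}.
$$
An instance of the Partition with Minimum Weighted Gini Problem (\emph{PMWGP})
consists of a set $V$ of $n$ such vectors, with integer entries, and a positive
integer $k\le n$. We look for a partition $\cP$ of $V$ into $k$ groups that minimizes
either
\begin{equation}\label{eq:goal1}
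\Gini(\cP)=\sum_{S\in\cP}\Gini\Big(\sum_{\xvec\in S}\xvec\Big)
\end{equation}
or
\begin{equation}\label{eq:goal2}
\Exc(\cP)=\Gini(\cP)-\sum_{\xvec\in V}\Gini(\xvec).
\end{equation}
The decision version asks whether the optimum is at most a given rational number.
Whether empty groups are permitted makes no difference below: our upper bound
uses exactly $k$ nonempty groups and our lower bound allows fewer.

Goal (\ref{eq:goal1}) has a $3$-approximation algorithm \cite{CL}. On the negative
side, \cite{LM} shows that PMWGP is NP-complete for goal (\ref{eq:goal1}) and
APX-hard for goal (\ref{eq:goal2}), in the sense that approximating it within some
constant factor greater than $1$ is NP-hard. That proof relates the Gini impurity
to the $k$-means cost, by an identity which \cite{LM} traces to Chou \cite{chou},
and then invokes the reduction of Awasthi, Charikar, Krishnaswamy and Sinop
\cite{ACKS} from vertex cover in triangle-free graphs to $k$-means.

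The simplest version of that reduction known to us is due to Lee, Schmidt and
Wright \cite{LSW}, who remove triangles by subdividing edges. They still depend on
a structural lemma \cite[Lemma 11]{ACKS}, proved by majorization of degree
sequences and a case analysis, which says that a cheap cluster of edges is a star
or a triangle. They then build a vertex cover from one vertex per star, two
vertices per remaining cluster and one vertex per leftover edge, and finish with a
count in two cases. In our proof a one-line inequality, (\ref{eq:bad}) below,
replaces the structural lemma and this accounting. The saving comes from using the
degree bound inside each group, whereas \cite{ACKS,LSW} use it only at the end, to
compare the gap with the total cost.

\medskip

In the \emph{clique partition problem} we are given a simple graph $H$ and seek the
least number $\theta(H)$ of cliques into which its vertices can be partitioned.
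Suppose that $H$ has $n$ vertices and maximum degree at most $\Delta$, where
$\Delta\ge2$. We turn $H$ into an instance of PMWGP as follows. There is one
coordinate for each edge, and there are $\Delta-\deg(v)$ private coordinates for
each vertex $v$. The vector $\xvec_v$ is $1$ on the edges incident with $v$ and on
the private coordinates of $v$, and is $0$ elsewhere. Thus $\xvec_v$ has exactly
$\Delta$ ones, and $\Gini(\xvec_v)=\Delta-1$. For $v\ne w$, the inner product
$\langle\xvec_v,\xvec_w\rangle$ is $1$ if $v$ and $w$ are adjacent and $0$
otherwise. In particular the vectors are distinct, and we identify them with the
vertices.

Fix $1\le k\le n$ and let $B=\frac{\Delta-1}{\Delta}(n-k)$. The two problems are
connected as follows.

\begin{itemize}
\item[C1] If $\theta(H)\le k$, then some partition $\cP$ into $k$ nonempty groups
has $\Exc(\cP)=B$.
\item[C2] Every partition $\cP$ into at most $k$ nonempty groups has
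$\displaystyle \Exc(\cP)\ge B+\frac{\theta(H)-k}{\Delta(\Delta+2)}$.
\end{itemize}

Both come from a formula for the cost of a single group.

\begin{lemma}\label{lem:group}
Let $S$ be a set of $s\ge1$ vertices of $H$. For $v\in S$, let $a_v$ be the number
of vertices of $S\setminus\{v\}$ that are not adjacent to $v$. Then
$$
\Gini\Big(\sum_{v\in S}\xvec_v\Big)-\sum_{v\in S}\Gini(\xvec_v)
=\frac{\Delta-1}{\Delta}(s-1)+\sum_{v\in S}\frac{a_v}{\Delta s}.
$$
\end{lemma}

\begin{proof}
The vector $\uvec=\sum_{v\in S}\xvec_v$ satisfies $\|\uvec\|_1=\Delta s$ and
$\|\uvec\|_2^2=\sum_{v\in S}\langle\xvec_v,\uvec\rangle=\sum_{v\in S}(\Delta+s-1-a_v)$.
So the difference in the statement equals
$$
\Delta s-\frac{\Delta+s-1}{\Delta}+\sum_{v\in S}\frac{a_v}{\Delta s}-(\Delta-1)s
=\frac{(\Delta-1)(s-1)}{\Delta}+\sum_{v\in S}\frac{a_v}{\Delta s}.
$$
\end{proof}

Call $a_v/(\Delta s)$ the \emph{penalty} of $v$. Adding over the groups, the excess
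of a partition into $k$ nonempty groups is $B$ plus the sum of the penalties. With
fewer groups, the term $B$ only increases.

To prove C1, take a partition into at most $k$ cliques and split cliques until
there are exactly $k$. All penalties are zero.

To prove C2, call $v$ \emph{bad} if $a_v\ge1$. The group of a bad vertex $v$
consists of $v$, at most $\Delta$ neighbors and $a_v$ non-neighbors, so its size is
\begin{equation}\label{eq:bad}
s\le 1+\Delta+a_v\le(\Delta+2)\,a_v.
\end{equation}
Hence each bad vertex has penalty at least $1/(\Delta(\Delta+2))$. Moving every bad
vertex to a group of its own leaves a partition into cliques, so there are at least
$\theta(H)-k$ bad vertices. This proves C2.

Lemma \ref{lem:group} has close relatives in proofs of exact hardness. Signed
incidence vectors were used for $2$-means by Aloise, Deshpande, Hansen and Popat
\cite{ADHP}, and Aman, Karthik and Punna \cite{AKP} derive the corresponding cost
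formula to reduce $k$-coloring to $k$-means. The link between clique partitions and
sums of edge densities appears in the work of Bazgan, Casel and Cazals \cite{BCC}.
What we add is the observation that (\ref{eq:bad}) turns such a formula into a
constant gap.

\medskip

It remains to supply hard graphs $H$. Clique partition is known to be hard to
approximate even on cubic graphs \cite{cerioli}. So that no work is left inside
that citation, we derive what we need from the starting point of \cite{LSW}.
Let $\tau(G)$ be the size of a minimum vertex cover of $G$.

\begin{fact}
There are constants $\Delta\ge2$ and $\gamma>0$ for which the following is NP-hard:
given a graph $G$ with $m\ge1$ edges and maximum degree at most $\Delta$, and an
integer $0\le t\le m$, distinguish $\tau(G)\le t$ from $\tau(G)\ge t+\gamma m$.
\end{fact}

This is a standard consequence of the PCP theorem \cite{ALMSS,PY}. An explicit
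version with $\Delta=4$ is proved in \cite{CC} and stated as Theorem 2 of \cite{LSW}.
The next lemma is Poljak's subdivision trick \cite{poljak}, also used in
\cite{LSW}, expressed in the line graph.

\begin{lemma}\label{lem:cover}
Given a graph $G$ with $m$ edges and maximum degree at most $\Delta$, where
$\Delta\ge2$, one can build in polynomial time a graph $H$ with $3m$ vertices,
maximum degree at most $\Delta$ and $\theta(H)=m+\tau(G)$.
\end{lemma}

\begin{proof}
For each edge $e=uv$ of $G$, create a path on three new vertices $u_e,e,v_e$. For
each vertex $v$ of $G$, join its copies $v_e$ into a clique $K_v$. Then $e$ has
degree $2$ and $v_e$ has degree $\deg_G(v)$.

Given a vertex cover $C$, take the cliques $K_u$ with $u\in C$ and, for each edge
$e$, written as $uv$ with $u\in C$, the clique $\{e,v_e\}$. They cover $H$, and
deleting repeated vertices gives $\theta(H)\le m+|C|$.

Conversely, take a partition of $H$ into $\theta(H)$ cliques. The $m$ middle
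vertices lie in $m$ different cliques, and each of the other $\theta(H)-m$ cliques
is contained in a single $K_v$. These vertices $v$ cover every edge of $G$, because
the clique that contains a middle vertex cannot contain both ends of its path.
So $\tau(G)\le\theta(H)-m$.
\end{proof}

We can now prove the theorem of \cite{LM}. The same argument gives APX-hardness for
the first goal too.

\begin{theorem}
PMWGP is NP-complete for goal (\ref{eq:goal1}). Moreover, there is a constant
$\epsilon>0$ such that, for each of the goals (\ref{eq:goal1}) and (\ref{eq:goal2}),
it is NP-hard to approximate the optimum within a factor $1+\epsilon$.
\end{theorem}

\begin{proof}
The problem is in NP, since the value of a partition is a sum of at most $n$
fractions of polynomial bit length and can be computed exactly.

Given $G$ and $t$ as in the Fact, take the $n=3m$ vectors of the graph $H$ of
Lemma \ref{lem:cover}, and let $k=m+t<n$. Then $\theta(H)-k=\tau(G)-t$. If
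$\tau(G)\le t$, the minimum excess is at most $B$, by C1. If $\tau(G)\ge t+\gamma m$,
it is at least $B+\delta n$, by C2, where $\delta=\gamma/(3\Delta(\Delta+2))$.

Every partition satisfies $\Gini(\cP)=\Exc(\cP)+(\Delta-1)n$. Put
$T=B+(\Delta-1)n$ for goal (\ref{eq:goal1}) and $T=B$ for goal (\ref{eq:goal2}).
In both cases $0<T\le\Delta n$, and it is NP-hard to distinguish an optimum of at
most $T$ from an optimum of at least $T+\delta n\ge(1+\delta/\Delta)T$. Both
statements follow, with any $0<\epsilon<\delta/\Delta$.
\end{proof}

The connections have two further consequences. First, NP-completeness alone needs
neither the Fact nor Lemma \ref{lem:cover}. For an arbitrary graph $H$ on $n\ge2$
vertices and $\Delta=n$, C1 and C2 say that the minimum excess is at most $B$
exactly when the complement of $H$ is $k$-colorable. Thus PMWGP is NP-complete for
every fixed $k\ge3$, in parallel with the result of \cite{AKP} for $k$-means.

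Second, the $k$-means cost of a group of $s$ of our vectors with sum $\uvec$ is
$\Delta s-\|\uvec\|_2^2/s$, which is $\Delta$ times the quantity in
Lemma \ref{lem:group}. So the argument also reproves that $k$-means is APX-hard,
although with a smaller inapproximability factor than the $1.0013$ of \cite{LSW}.

\begin{thebibliography}{99}

\bibitem{ADHP}
D.~Aloise, A.~Deshpande, P.~Hansen and P.~Popat.
NP-hardness of Euclidean sum-of-squares clustering.
\emph{Machine Learning}, 75(2):245--248, 2009.

\bibitem{AKP}
E.~Aman, Karthik C.~S. and S.~Punna.
On connections between $k$-coloring and Euclidean $k$-means.
arXiv:2405.13877, 2024.

\bibitem{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{Journal of the ACM}, 45(3):501--555, 1998.

\bibitem{ACKS}
P.~Awasthi, M.~Charikar, R.~Krishnaswamy and A.~K. Sinop.
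The hardness of approximation of Euclidean $k$-means.
In \emph{Proc.\ SoCG}, 2015. Lemma numbers refer to arXiv:1502.03316.

\bibitem{BCC}
C.~Bazgan, K.~Casel and P.~Cazals.
Dense graph partitioning on sparse and dense graphs.
arXiv:2107.13282, 2021.

\bibitem{cart}
L.~Breiman, J.~H. Friedman, R.~A. Olshen and C.~J. Stone.
\emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem{cerioli}
M.~R. Cerioli, L.~Faria, T.~O. Ferreira, C.~A.~J. Martinhon, F.~Protti and B.~Reed.
Partition into cliques for cubic graphs: planar case, complexity and approximation.
\emph{Discrete Applied Mathematics}, 156(12):2270--2278, 2008.

\bibitem{CC}
M.~Chleb\'{\i}k and J.~Chleb\'{\i}kov\'a.
Complexity of approximating bounded variants of optimization problems.
\emph{Theoretical Computer Science}, 354(3):320--338, 2006.

\bibitem{chou}
P.~A. Chou.
Optimal partitioning for classification and regression trees.
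\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence},
13(4):340--354, 1991.

\bibitem{CL}
F.~Cicalese and E.~Laber.
Approximation algorithms for clustering via weighted impurity measures.
arXiv:1807.05241, 2018.

\bibitem{LM}
E.~Laber and L.~Murtinho.
Minimization of Gini impurity via connections with the $k$-means problem.
arXiv:1810.00029, 2018.

\bibitem{LSW}
E.~Lee, M.~Schmidt and J.~Wright.
Improved and simplified inapproximability for $k$-means.
\emph{Information Processing Letters}, 120:40--43, 2017.
Theorem numbers refer to arXiv:1509.00916.

\bibitem{PY}
C.~H. Papadimitriou and M.~Yannakakis.
Optimization, approximation, and complexity classes.
\emph{Journal of Computer and System Sciences}, 43(3):425--440, 1991.

\bibitem{poljak}
S.~Poljak.
A note on stable sets and colorings of graphs.
\emph{Commentationes Mathematicae Universitatis Carolinae}, 15(2):307--309, 1974.

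\end{thebibliography}

\end{document}
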